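# A SHORT PROOF OF THE RATE-DISTORTION FORMULA FOR TIME-VARYING AUTOREGRESSIVE GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We give a short proof of the reverse water-filling formula for the mean-squared error rate-distortion function R(D) of a Gaussian time-varying autoregressive (TVAR) source of fixed order. The coefficients are assumed to be bounded and almost everywhere continuous in rescaled time. The proof uses one observation: a sinusoid cut to a short window is nearly an eigenvector of a delay and of a slowly varying gain, and hence of the inverse covariance matrix. No Szegő-type theorem, moment computation or eigenvalue perturbation theorem is needed. The formula stated by Wu in 2019 holds exactly when, at almost every time, no characteristic root lies outside the unit circle. Otherwise the same proof supplies the missing term.*

## 1. INTRODUCTION

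Kolmogorov [1] expressed the rate-distortion function of a stationary Gaussian source by reverse water-filling on its spectrum. Berger [2] treated the Wiener process, and Gray [3] treated autoregressive (AR) sources with constant coefficients, stable or not. Hashimoto and Arimoto [4] showed that each characteristic root outside the unit circle adds a term to Kolmogorov's formula, and Gray and Hashimoto [5] reconciled [3] with [4] through Jensen's formula. Wu [6, Theorem II] stated the water-filling formula for TVAR sources, with the spectrum now depending on time.

Wu's derivation computes the entries of the inverse covariance matrix, replaces them by those of a generalized Toeplitz matrix, and quotes the eigenvalue distribution theorem of Kac, Murdock and Szegő [7], [8]. That theorem carries the main work. The survey [9] regards its original proof as the simplest: one expands the trace of each matrix power as a multiple sum, reduces it to a Riemann sum, and finishes by polynomial approximation. Trotter [10] gave another proof, which allows Riemann integrable diagonals. For constant coefficients, Taşçı and Kostina [11] use a circulant approximation and Lidskii's theorem. For Toeplitz operators defined by frames, Camper and Mitkovski [12] use the Berezin–Lieb inequalities and approximation by differences of convex functions.

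In this paper the eigenvalue step is reduced to one application of the Cauchy–Schwarz inequality to a windowed sinusoid. We never compute an entry of the inverse covariance matrix or build a matrix to compare it with. The ideas we combine have earlier sources. Localized sinusoids appear as approximate eigenvectors in Mallat, Papanicolaou and Zhang [13] and in Trefethen and Chapman [14], and Israel [15] uses them to count eigenvalues of time-frequency limiting operators. Writing a trace as an average over such vectors is Berezin's method [16], also used in [12]. The use of the unit determinant is Gray's [3], and the use of Jensen's formula follows [5].

The statement in [6] needs one correction. It has no stability hypothesis, and it is false without one, even for constant coefficients [4]. We therefore compute $R(D_\theta)$ at every water level $\theta>0$ with no restriction on the roots, assuming only a fixed order and bounded, almost everywhere continuous coefficients. This includes the continuous coefficients required by the argument in [6]. It gives Wu's formula for every such source for which that formula is true, including those with roots on the unit circle.

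## 2. PRELIMINARIES ON THE *R*(*D*) FUNCTION

Logarithms are natural, $j=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. For a source vector $\mathbf x\in\mathbb R^N$, define, as in [6],

$$R_N(D)=\frac1N\inf\Big\{I(\mathbf x;\mathbf y):\ \tfrac1N E\|\mathbf x-\mathbf y\|^2\le D\Big\},\qquad R(D)=\lim_{N\to\infty}R_N(D). \tag{1}$$

The existence of the limit is part of what we prove.

We quote two textbook facts. The first is finite-dimensional reverse water-filling [17, Sec. 10.3.3]. If $\mathbf x$ is Gaussian and its inverse covariance matrix has eigenvalues $\alpha_1,\dots,\alpha_N>0$, then

$$R_N(D)=\min\Big\{\frac1N\sum_{i=1}^N\max\Big[0,\frac12\log\frac1{\alpha_i d_i}\Big]:\ d_i>0,\ \frac1N\sum_{i=1}^N d_i=D\Big\}. \tag{2}$$

When $D=\frac1N\sum_i\min(\theta,1/\alpha_i)$ for some $\theta>0$, the minimum is attained at $d_i=\min(\theta,1/\alpha_i)$.

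Multiplying every $d_i$ by $D'/D$ changes each term in Eq. (2) by at most $\frac12|\log(D'/D)|$. Hence

$$|R_N(D)-R_N(D')|\le\tfrac12\,|\log(D'/D)|\qquad\text{for all } D,D'>0. \tag{3}$$

The second fact is Jensen's formula [18]. A monic polynomial $p$ with roots $\rho_1,\dots,\rho_M$ satisfies

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log|p(e^{j\omega})|\,d\omega=\sum_{k=1}^M\log\max(1,|\rho_k|). \tag{4}$$

## 3. THE *R*(*D*) FUNCTION OF A GAUSSIAN TVAR SOURCE

Fix an order $M$ and real functions $a_1,\dots,a_M$ on $[0,1]$, and put $a_0=1$. The source of length $N$ is defined by

$$\sum_{m=0}^M a_m\!\left(\tfrac tN\right)x_{t-m}=z_t,\qquad t=1,\dots,N, \tag{5}$$

where $x_t=0$ for $t\le0$ and the $z_t$ are i.i.d. $N(0,\sigma_z^2)$ with $\sigma_z>0$. We assume the following throughout.

*Condition:* Each $a_m$ is bounded and is continuous at almost every point of $[0,1]$.

Let $\mathbf S$ be the $N\times N$ delay matrix, so that $(\mathbf S\mathbf x)_t=x_{t-1}$. Let $\boldsymbol\Lambda_m$ be the diagonal matrix with entries $a_m(t/N)$. Equation (5) reads $\mathbf A\mathbf x=\mathbf z$, and the inverse covariance matrix of $\mathbf x$ is $\mathbf G$, where

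$$\mathbf A=\sum_{m=0}^M\boldsymbol\Lambda_m\mathbf S^m,\qquad \mathbf G=\sigma_z^{-2}\mathbf A^T\mathbf A. \tag{6}$$

Let $\alpha_1,\dots,\alpha_N>0$ be the eigenvalues of $\mathbf G$. Since $\mathbf A$ is triangular with unit diagonal,

$$\prod_{i=1}^N\alpha_i=\sigma_z^{-2N}. \tag{7}$$

We write

$$g(r,\omega)=\frac1{\sigma_z^2}\Big|\sum_{m=0}^M a_m(r)e^{-jm\omega}\Big|^2,\qquad \langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\int_0^1 f(r,\omega)\,dr\,d\omega. \tag{8}$$

With $K=\sum_m\sup|a_m|$, both $\|\mathbf G\|$ and $g$ are at most $K^2/\sigma_z^2$.

The next statement is a form of the Kac–Murdock–Szegő theorem (compare [9, Sec. 2.5]). We prove it from scratch.

**Theorem I. Eigenvalue averages of the inverse covariance matrix**

If $F:[0,\infty)\to\mathbb R$ is Lipschitz, then

$$\lim_{N\to\infty}\frac1N\sum_{i=1}^N F(\alpha_i)=\langle F(g)\rangle. \tag{9}$$

*Proof.* Cut $\{1,\dots,N\}$ into consecutive windows of length $L=\lfloor\sqrt N\rfloor$, merging any remainder into the last one. For $0<r\le1$, let $W$ be the window containing $\lceil rN\rceil$. Define the unit vector $\mathbf v=\mathbf v(r,\omega)\in\mathbb C^N$ by

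$$v_t=|W|^{-1/2}e^{jt\omega}\ \text{ for } t\in W,\qquad v_t=0\ \text{ otherwise.}$$

*Step 1: $\mathbf v$ is nearly an eigenvector of $\mathbf G$.* Fix $\omega$ and a point $r$ at which every $a_m$ is continuous. Write $\mathbf B\sim b$ if $\|\mathbf B\|$ stays bounded and $\|\mathbf B\mathbf v-b\mathbf v\|\to0$ as $N\to\infty$. Then

$$\mathbf S\sim e^{-j\omega},\qquad \mathbf S^T\sim e^{j\omega},\qquad \boldsymbol\Lambda_m\sim a_m(r). \tag{10}$$

In the first two cases the error vector has at most two nonzero entries, at the ends of the window, each of modulus $|W|^{-1/2}\le L^{-1/2}$. The third holds because $|t/N-r|\le 2L/N\to0$ for $t\in W$.

The relation $\sim$ respects linear combinations. It also respects products, since

$$\mathbf B\mathbf C\mathbf v-bc\,\mathbf v=\mathbf B(\mathbf C\mathbf v-c\mathbf v)+c(\mathbf B\mathbf v-b\mathbf v). \tag{11}$$

Thus $\mathbf A\sim\sum_m a_m(r)e^{-jm\omega}$ and $\mathbf A^T\sim\sum_m a_m(r)e^{jm\omega}$, so $\mathbf G\sim g(r,\omega)$.

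*Step 2: averaging over $(r,\omega)$ gives the trace.* For any matrix $\mathbf H$, the average of $\mathbf v^*\mathbf H\mathbf v$ over $\omega$ is $|W|^{-1}\sum_{t\in W}H_{tt}$. Each window $W$ is selected by an interval of values of $r$ of length $|W|/N$. Hence $\langle\mathbf v^*\mathbf H\mathbf v\rangle=\frac1N\operatorname{tr}\mathbf H$. In particular,

$$\frac1N\sum_{i=1}^N F(\alpha_i)=\langle\mathbf v^*F(\mathbf G)\mathbf v\rangle. \tag{12}$$

*Step 3: comparison.* Let $\kappa$ be a Lipschitz constant of $F$. Let $c_i$ be the coordinates of $\mathbf v$ in an orthonormal eigenbasis of $\mathbf G$, so that $\sum_i|c_i|^2=1$. By the Cauchy–Schwarz inequality,

$$|\mathbf v^*F(\mathbf G)\mathbf v-F(g)|\le\kappa\sum_i|c_i|^2|\alpha_i-g|\le\kappa\,\|\mathbf G\mathbf v-g\mathbf v\|. \tag{13}$$

The right side is uniformly bounded, and by Step 1 it tends to zero for almost every $(r,\omega)$. Its average therefore tends to zero by bounded convergence. With Eq. (12), this proves Eq. (9). ∎

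We now pass to $R(D)$. Fix $\theta>0$ and put

$$d(\alpha)=\frac1{\max(\alpha,1/\theta)},\qquad D_{N,\theta}=\frac1N\sum_{i=1}^N d(\alpha_i),\qquad D_\theta=\langle d(g)\rangle>0.$$

Thus $d(\alpha)=\min(\theta,1/\alpha)$, with $1/0=\infty$. Equations (2) and (7) give

$$R_N(D_{N,\theta})=\frac1{2N}\sum_{i=1}^N\log\frac1{\alpha_i\,d(\alpha_i)}=\frac1{2N}\sum_{i=1}^N\log\frac{\sigma_z^2}{d(\alpha_i)}. \tag{14}$$

The second equality is Gray's device [3], which removes the singularity at $\alpha=0$. Both $d$ and $\log d$ are Lipschitz on $[0,\infty)$, with constants $\theta^2$ and $\theta$. Theorem I therefore gives $D_{N,\theta}\to D_\theta$ and the limit of Eq. (14). By Eq. (3), $R_N(D_\theta)$ has the same limit:

$$R(D_\theta)=\Big\langle\frac12\log\frac{\sigma_z^2}{d(g)}\Big\rangle. \tag{15}$$

For each $r$, the function $g(r,\cdot)$ has finitely many zeros, and away from them

$$\frac12\log\frac{\sigma_z^2}{d(g)}=\max\Big[0,\frac12\log\frac1{\theta g}\Big]+\log|p_r(e^{j\omega})|, \tag{16}$$

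where $p_r(\zeta)=\sum_{m=0}^M a_m(r)\zeta^{M-m}$ is monic. Average Eq. (16) over $\omega$, using Eq. (4) for the last term, whose average lies in $[0,\log K]$. Then integrate over $r$. This completes the proof of the main theorem.

**Theorem II. The rate-distortion function of a Gaussian TVAR source**

Let the source be given by Eq. (5), with bounded and almost everywhere continuous coefficients, and let $g$ be as in Eq. (8). For every $\theta>0$, the limit in Eq. (1) exists at $D=D_\theta$, and

$$D_\theta=\frac1{2\pi}\int_{-\pi}^{\pi}\int_0^1\min\Big[\theta,\frac1{g(r,\omega)}\Big]dr\,d\omega, \tag{17}$$

$$R(D_\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\int_0^1\max\Big[0,\frac12\log\frac1{\theta g(r,\omega)}\Big]dr\,d\omega+J. \tag{18}$$

Here

$$J=\int_0^1\sum_{k=1}^M\log\max\big(1,|\rho_k(r)|\big)\,dr, \tag{19}$$

and $\rho_1(r),\dots,\rho_M(r)$ are the roots of $\zeta^M+a_1(r)\zeta^{M-1}+\dots+a_M(r)$. In particular, Wu's formula, which is Eqs. (17)–(18) without $J$, holds if and only if $\max_k|\rho_k(r)|\le1$ for almost every $r$.

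Three remarks complete the comparison with [6].

*The term $J$ cannot be dropped.* Take $x_t=2x_{t-1}+z_t$ with $\sigma_z=1$ and $\theta=1$, an example of the kind given in [4]. Then $g=5-4\cos\omega\ge1$ and $D_\theta=1/3$, and the formula in [6] gives rate zero. Yet Eqs. (2) and (7) and the arithmetic-geometric mean inequality give $R_N(1/3)\ge\frac12\log3$ for every $N$. By Theorem II the limit is $\log2$. The gap in [6] is that the distribution theorem is applied to $\max[0,\frac12\log\frac1{\theta\alpha}]$. This function is unbounded near zero, and eigenvalues of $\mathbf G$ can approach zero even when $g$ is bounded away from it.

*Some regularity is necessary.* The source samples the coefficients only at rational points, which the integrals ignore. The formula therefore cannot hold for all bounded measurable coefficients.

*When $J=0$, the whole curve is determined.* As $\theta$ varies, $D_\theta$ takes every value in $(0,\langle1/g\rangle)$. If $\langle1/g\rangle$ is finite and $D\ge\langle1/g\rangle$, then $0\le R_N(D)\le R_N(D_\theta)$ for every $\theta$. Equation (18) with $J=0$ gives $R(D_\theta)\le\langle1/g\rangle/(2\theta)$, and letting $\theta\to\infty$ shows that $R(D)=0$.

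## 4. SUMMARY AND CONCLUSIONS

For a Gaussian TVAR source of fixed order with bounded, almost everywhere continuous coefficients, we have derived the parametric form of $R(D)$ from finite-dimensional water-filling and Jensen's formula. The eigenvalue asymptotics, previously imported from the theory of generalized Toeplitz forms, follow from the three relations (10), the average (12) and the inequality (13). The result is Wu's formula when the characteristic roots lie in the closed unit disc at almost every time. In all other cases the rate is larger by the time average of the Hashimoto–Arimoto term.
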